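\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir,booktabs,enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Srt}{\mathrm{Sort}\,}
\newcommand{\Prop}{\mathrm{Prop}}
\newcommand{\Set}{\mathrm{Set}}
\newcommand{\Id}{\mathsf{Id}\,}
\newcommand{\refl}{\mathsf{refl}\,}
\newcommand{\J}{\mathsf{J}\,}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\rhs}{\mathsf{rhs}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\False}{\mathsf{False}}
\newcommand{\True}{\mathsf{True}}
\newcommand{\type}{\ \mathsf{type}}
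\newcommand{\K}{\mathcal{K}}
\newcommand{\Kpi}{\mathcal{K}^{\mathrm{pi}}}
\newcommand{\Kext}{\mathcal{K}^{\mathrm{ext}}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\fun}[1]{\lceil #1\rceil}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\below}{\sqsubseteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}[1]{\mathbf{#1}}

\title{Set-Theoretic Models for Untyped Conversion\\
with Proof Irrelevance and Equality Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel theory of the Eigenius knowledge store has an impredicative universe of
propositions, cumulative universes, inductive families, large elimination of
subsingletons, and conversion by untyped joinability. Working in ZFC with infinitely
many inaccessible cardinals, Will proved it consistent over every environment whose
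axioms hold in a stratified set-theoretic model. The theorem leaves out two features of
the implemented checker. There, reflexivity equates any two proofs of a proposition,
which breaks subject reduction, and abstractions have no domains.

We strengthen the theorem in two ways, under the same set-theoretic assumption. First,
with the same model and the same hypothesis on the axioms, it holds for a calculus in
which a proof occurring in a type may be replaced by any other proof of the same
proposition. This calculus derives the checker's reflexivity rule, whose consistency Will
left open. Second, we build a model of a larger calculus that also has equality
reflection, domain-free abstractions, $\eta$-reduction for functions and pairs,
contravariant subtyping, and the inclusion $\Prop\le\Set$. That calculus is consistent
over every environment whose axioms hold in the new model. Global choice and functional
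and propositional extensionality are such axioms. The hypothesis has to change for the
second result: two axioms true in the stratified model become contradictory when either
equality reflection or $\Prop\le\Set$ is added.
\end{abstract}

\section{Introduction}

Eigenius admits a claim to its store when a small kernel accepts a term for it. The first
volume of its theory \cite{will} specifies that kernel as a dependent type theory, called
$\K$ here, and proves it consistent. This paper extends the consistency theorem to the
rules that, according to the book, the checker actually uses, and then to an extensional
theory.

\subsection{The theory and its checker}

Throughout we work in ZFC with inaccessible cardinals $\kappa_0<\kappa_1<\cdots$, and we
write $V_n$ for $V_{\kappa_n}$. The \emph{stratified model} interprets the data universes
by the sets $V_n$, data functions by their graphs, and all proofs by $\emptyset$. An
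environment \emph{meets the stratified obligation} if its axioms can be given values in
this model.

\begin{theorem}[{Will \cite[\S2.9.3]{will}}]\label{thm:will}
Over a well-formed environment that meets the stratified obligation, $\K$ has no closed
proof of $\False$.
\end{theorem}

The book records two ways in which the checker departs from $\K$
\cite[\S\S2.1, 2.8]{will}. Its abstractions carry no domains, and it accepts the rule
\[
\inferrule*[right=PI-Refl]
{\Gamma\vdash P:\Prop\\ \Gamma\vdash p:P\\ \Gamma\vdash q:P\\ \Gamma\vdash r:P}
{\Gamma\vdash\refl r:\Id P\,p\,q}
\]
Both affect the proof of Theorem~\ref{thm:will}. The model needs the domain of an
abstraction to form its graph. It also needs to know which subterms of a reduct are
proofs, and it learns this from a typing derivation of the reduct. With \textsc{PI-Refl}
subject reduction fails, so that derivation is no longer available. The book leaves open
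whether the calculus with \textsc{PI-Refl} can nevertheless be proved consistent by a
model that gives a term and its reducts the same sort, proof or data
\cite[\S2.8]{will}.

\subsection{Three results}

\paragraph{Proof irrelevance in the stratified model.}
Let $\Kpi$ be $\K$ with a rule that passes from $t:B[p/x]$ to $t:B[q/x]$ when $p$ and $q$
prove the same proposition. It derives \textsc{PI-Refl}. Theorem~\ref{thm:pi} shows that
$\Kpi$ is sound for the stratified model. Thus Theorem~\ref{thm:will} holds for $\Kpi$
with its hypothesis unchanged, and the open question has a positive answer. The sorts of
reducts come from a coarse auxiliary type system. That system has a type of all types,
but it is closed under reduction and it determines the sort of every subterm.

\paragraph{An extensional theory in a coherent model.}
The calculus $\Kext$ adds to $\Kpi$ equality reflection, $\eta$-reduction for functions
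and pairs, contravariant subtyping of $\Pi$, covariant subtyping of $\Sigma$, and
$\Prop\le\Set$. It also drops the domains of abstractions, so it covers both departures of
the checker. Theorem~\ref{thm:ext} proves it consistent over every environment whose
axioms hold in a second model, the \emph{coherent model}. These include the usual
classical and extensional axioms (Corollary~\ref{cor:classical}). In this model every raw
term has a denotation, reduction can only increase it, and the canonical proof is the
least element. No distinction between proofs and data is needed.

\paragraph{A limit.}
One cannot have the conclusion of the second result under the hypothesis of the first.
Theorem~\ref{thm:limit} exhibits two axioms that meet the stratified obligation and that
are inconsistent both with equality reflection and with $\Prop\le\Set$.

\subsection{Results from related theories}

The stratified model descends from Miquel and Werner \cite{miquel-werner}, who separate
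proofs from data by marking variables with sorts. Aczel's trace coding of functions
\cite{aczel} makes that separation unnecessary. Lee and Werner \cite{lee-werner} and
Timany and Sozeau \cite{timany-sozeau} use it to model cumulative calculi whose equality
is a typed judgment. Traces forget domains, so these models do not directly validate
untyped $\beta$-conversion.

Carneiro \cite{carneiro} models Lean's theory, which has typed equality and definitional
proof irrelevance but no cumulativity. The construction uses unique typing, whose proof
there is known to have a gap \cite{blanqui-vaishnav,will}. Carneiro et al.\
\cite{inversion} prove injectivity of type formers for typed equality without
normalization, by a domain model in which strict propositions contain only the least
element. They do not treat general inductive families, and their model is not meant to
prove consistency. Comparing terms after erasing their proofs, as we do in
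Section~\ref{sec:sorts}, is an idea of Werner \cite{werner}. Relevance marks on binders
also appear in \cite{gilbert}.

The closest predecessor of the coherent model is Howe's classical semantics of Nuprl
\cite{howe}. From it we take the ideas that set-theoretic values approximate untyped
terms and that a type is a set of mutually incompatible values. Nuprl is predicative.
Miquel \cite{miquel} uses coherence spaces to model an impredicative calculus with
universes, subtyping and untyped conversion, without inductive families or equality
reflection. Our contribution on this side is to order Aczel's traces so that they serve
as Howe's values. This gives an impredicative, proof-irrelevant $\Prop$ inside $\Set$,
and it validates the untyped computation rules of all recursors, including large
elimination of accessibility. The fixed-point construction of inductive families is
standard \cite{dybjer,will}.

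\subsection{The structure of this paper}

Section~\ref{sec:calculus} states the three calculi. Section~\ref{sec:sorts} assigns sorts
to the terms of $\Kpi$ and their reducts; the result on $\Kext$ does not depend on it.
Section~\ref{sec:frames} defines the two interpretations, and Section~\ref{sec:sound}
proves both sound by one argument. Section~\ref{sec:limit} proves the limit. Normalization
is not used anywhere.

\section{The kernel theory and two extensions}\label{sec:calculus}

\paragraph{Syntax.}
Terms are given by
\[
\begin{array}{r@{\ }l}
t ::= & x\mid c\mid \Srt n\mid \Pi x{:}A.\,B\mid \lambda x{:}A.\,b\mid f\,a
\mid \Sigma x{:}A.\,B\mid \pair ab\mid \fst\,u\mid\snd\,u\\
\mid & \Id A\,a\,b\mid \refl a\mid \J a\,C\,d\,b\,e ,
\end{array}
\]
with $n\in\mathbb N$. Put $\Prop=\Srt0$, $\Set=\Srt1$ and $\False=\Pi P{:}\Prop.\,P$. The
book's $\False$ is the inductive proposition without constructors, which implies ours.
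The book also has type annotations and level parameters. We erase the former and
instantiate the latter by numerals; both operations take derivations to derivations. A
polymorphic declaration thus stands for the set of its \emph{instances}.

Reduction is the compatible closure of
\[
(\lambda x{:}A.\,b)\,a\to b[a/x],\quad \fst\pair ab\to a,\quad \snd\pair ab\to b,\quad
\J a\,C\,d\,b\,(\refl a')\to d
\]
and of the $\delta$- and $\iota$-rules of the environment. We write $A\equiv B$ if $A$ and
$B$ have a common reduct.

\begin{definition}[The theory $\K$]
Write $A\type$ for $A:\Srt n$ with $n$ arbitrary. A context is a list of declarations
$x{:}A$, each $A$ a type in the preceding context. In any context, variables and constants
have their declared types, and $\Srt n:\Srt(n+1)$. The other rules follow, with the
ambient context omitted. Here $\mathrm{imax}(n,n')$ is $0$ if $n'=0$ and $\max(n,n')$
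otherwise.
{\small
\begin{mathpar}
\inferrule*[right=Form]{A:\Srt n\\ x{:}A\vdash B:\Srt n'}
{\Pi x{:}A.\,B:\Srt\mathrm{imax}(n,n')\\ \Sigma x{:}A.\,B:\Srt\max(n,n')}
\and
\inferrule*[right=$\Pi$-I]{\Pi x{:}A.\,B\type\\ x{:}A\vdash b:B}
{\lambda x{:}A.\,b:\Pi x{:}A.\,B}
\and
\inferrule*[right=$\Pi$-E]{f:\Pi x{:}A.\,B\\ a:A}{f\,a:B[a/x]}
\and
\inferrule*[right=$\Sigma$-I]{\Sigma x{:}A.\,B\type\\ a:A\\ b:B[a/x]}
{\pair ab:\Sigma x{:}A.\,B}
\and
\inferrule*[right=$\Sigma$-E]{u:\Sigma x{:}A.\,B}{\fst\,u:A\\ \snd\,u:B[\fst\,u/x]}
\and
\inferrule*[right=Id-F]{A\type\\ a:A\\ b:A}{\Id A\,a\,b:\Prop}
\and
\inferrule*[right=Id-I]{a:A}{\refl a:\Id A\,a\,a}
\and
\inferrule*[right=Id-E]{C:\Pi y{:}A.\,\Id A\,a\,y\to\Srt v\\ d:C\,a\,(\refl a)\\ b:A\\
e:\Id A\,a\,b}{\J a\,C\,d\,b\,e:C\,b\,e}
\and
\inferrule*[right=Sub]{t:A\\ A\le B}{t:B}
\and
\inferrule*[right=S-Conv]{A\equiv B}{A\le B}
\and
\inferrule*[right=S-Cum]{1\le n\le n'}{\Srt n\le\Srt n'}
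\and
\inferrule*[right=S-Trans]{A\le B\\ B\le C}{A\le C}
\and
\inferrule*[right=S-$\Pi$]{A\equiv A'\\ x{:}A'\vdash B\le B'}
{\Pi x{:}A.\,B\le\Pi x{:}A'.\,B'}
\end{mathpar}}%
Every rule that concludes $A\le B$, here and below, has the further premises $A\type$ and
$B\type$.
\end{definition}

\paragraph{Environments.}
An environment is a finite list of axioms, definitions and inductive declarations, each
checked over its predecessors. We write $A_c$ for the declared type of $c$. A definition
has a body $t_c:A_c$, and a transparent definition has the $\delta$-rule $c\to t_c$.

An instance of an inductive declaration introduces
\[
D:\Pi\Delta_P.\,\Pi\Delta_I.\,\Srt n,\qquad
c_k:\Pi\Delta_P.\,\Pi\Delta_k.\,D\,\bar p\,\bar t_k .
\]
The telescopes $\Delta_P$, $\Delta_I$ and $\Delta_k$ declare the parameters $\bar p$, the
indices $\bar\imath$ and the fields $y_j{:}B_j$. A \emph{recursive} field has a type
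$B_j=\Pi\Theta_j.\,D\,\bar p\,\bar u_j$, where $\Theta_j$ declares $\bar\theta_j$. No
instance of $D$ occurs in the other $B_j$, nor in any $\Theta_j$, $\bar u_j$ or
$\bar t_k$. Three conditions are imposed.
\begin{enumerate}[label=(I\arabic*)]
\item The type of $D$ is a type. With $D$ added as an axiom, each $\Delta_P,\Delta_k$ is a
  context, and the lists $\bar t_k$ and $\bar u_j$ are typed against $\Delta_I$.
\item If $n>0$, the non-recursive $B_j$ and the entries of the $\Theta_j$ lie in universes
  $\Srt n'$ with $n'\le n$.
\item No recursive field occurs in a non-recursive $B_j$ or in a $\Theta_j$.
\end{enumerate}
Conditions (I1) and (I2) are the entry-by-entry forms of the book's conditions. In $\K$
they follow from those by inversion \cite[Appendix~A.1]{will}.

Some fields are designated as \emph{forced}. A forced field $y_j$ comes with a position
$\ell$ such that $t_{k,\ell}=y_j$ and $B_j$ is the $\ell$-th entry of $\Delta_I$
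instantiated at $t_{k,1},\dots,t_{k,\ell-1}$. Put $\hat y_j=i_\ell$ for such a field, and
$\hat y_j=y_j$ for the others. The instance is a \emph{subsingleton} if $n=0$, there is at
most one constructor, and every field is forced or has $B_j:\Prop$.

The recursor $\rec^v$ exists for $v=0$. It exists for all $v$ if all instances of the
declaration have $n>0$, or if all are subsingletons. Its type is
\begin{gather*}
\Pi\Delta_P.\ \Pi C{:}(\Pi\Delta_I.\,D\,\bar p\,\bar\imath\to\Srt v).\
\Pi(m_k{:}M_k)_k.\ \Pi\Delta_I.\ \Pi x{:}D\,\bar p\,\bar\imath.\ C\,\bar\imath\,x,\\
M_k=\Pi\Delta_k.\ \Pi\bigl(h_j{:}\Pi\Theta_j.\,C\,\bar u_j\,(y_j\,\bar\theta_j)\bigr)_j.\
C\,\bar t_k\,(c_k\,\bar p\,\bar y),
\end{gather*}
where $j$ ranges over the recursive fields. Its $\iota$-rules are
\[
\rec^v\,\bar p\,C\,\bar m\,\bar\imath\,(c_k'\,\bar p'\,\bar y)\to\rhs_k[\hat y/\bar y],
\qquad
\rhs_k=m_k\,\bar y\,\bigl(\lambda\Theta_j.\,\rec^v\,\bar p\,C\,\bar m\,\bar u_j\,
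(y_j\,\bar\theta_j)\bigr)_j .
\]
Here $c_k'$ is any instance of the $k$-th constructor, and the pattern variables are
distinct. Let $\Xi_k$ be the context that declares $\bar p$, $C$, $\bar m$ and $\bar y$.

We regard an environment as built in \emph{stages}, each adding either constants or
rewrite rules. A transparent definition adds $c$ and then its $\delta$-rule. An inductive
declaration adds $D$, then the constructors, then the recursors, then the $\iota$-rules.

\begin{definition}[The extensions]
$\Kpi$ is $\K$ with the rule
\[
\inferrule*[right=PI]{P:\Prop\\ p:P\\ q:P\\ x{:}P\vdash B\type\\ t:B[p/x]}{t:B[q/x]}
\]
$\Kext$ is obtained from $\Kpi$ by three changes. The domains of abstractions are deleted
from the syntax. Reduction gains the rules $\lambda x.\,f\,x\to f$, for $x$ not free in
$f$, and $\pair{\fst\,u}{\snd\,u}\to u$; the relation $\equiv$ remains joinability, and we
do not assume it transitive. Finally, the following rules are added.
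{\small
\begin{mathpar}
\inferrule*[right=Reflect]{t:A\\ e:\Id(\Srt n)\,A\,B}{t:B}
\and
\inferrule*[right=S-Prop]{ }{\Prop\le\Set}
\\
\inferrule*[right=S-$\Pi^-$]{A'\le A\\ x{:}A'\vdash B\le B'}
{\Pi x{:}A.\,B\le\Pi x{:}A'.\,B'}
\and
\inferrule*[right=S-$\Sigma$]{A\le A'\\ x{:}A\vdash B\le B'}
{\Sigma x{:}A.\,B\le\Sigma x{:}A'.\,B'}
\end{mathpar}}%
Each calculus checks its environments by its own rules.
\end{definition}

Two uses of \textsc{PI} take $\refl r$ from $\Id P\,r\,r$ to $\Id P\,p\,r$ and then to
$\Id P\,p\,q$. Hence both extensions derive \textsc{PI-Refl}.

\begin{lemma}[Validity]\label{lem:validity}
Each of the three calculi is closed under weakening and substitution, and $t:A$ implies
$A\type$. The declared type of a constant is a type at the stage before the constant is
added. At the stage before the $\iota$-rules are added,
$\Xi_k\vdash\rhs_k:C\,\bar t_k\,(c_k\,\bar p\,\bar y)$.
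\end{lemma}

\begin{proof}
Weakening and substitution follow by induction on derivations, since reduction is closed
under substitution. A typing of a $\Pi$-, $\Sigma$- or identity type comes from its
formation rule by rules that keep the subject, so its components are typed. With these
facts, $A\type$ follows by induction on the derivation of $t:A$. The remaining claims
follow from (I1) by applying \textsc{Form}, \textsc{$\Pi$-I} and \textsc{$\Pi$-E} along
the telescopes.
\end{proof}

By this lemma the first premises of \textsc{$\Pi$-I} and \textsc{$\Sigma$-I} follow from
the premises that the book gives these rules. The book's conversion rule follows from
\textsc{Sub} and \textsc{S-Conv}. So $\K$ derives every judgment of the book's declarative
system, erased and instantiated.

\section{Sorts without subject reduction}\label{sec:sorts}

The stratified model must be told which subterms are proofs and which products are
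propositions. Values do not determine this: a product over an empty domain has the value
$\{\emptyset\}$ whether or not it is a proposition. We therefore write the information into
the terms. The task is to show that joinable types of $\Kpi$ remain joinable once it has
been written in.

\begin{definition}[Marked terms]
A \emph{mark} is $0$, for proofs, or $1$, for data. Put $\eps(n)=\min(n,1)$. In a
\emph{marked term} every variable has a mark, the same at all its occurrences, and every
projection has a mark. The formers $\Pi^{rs}$ and $\Sigma^{rs}$ have two marks, of which
$r$ is that of the bound variable. We write $|t|$ for $t$ without its marks. Given marks
$\mu(c)$ for the constants, define
\begin{gather*}
\mu(x^r)=\mu(\fst^r u)=\mu(\snd^r u)=r,\qquad \mu(\lambda x{:}A.\,b)=\mu(b),\qquad
\mu(f\,a)=\mu(f),\\
\mu\pair ab=\max(\mu(a),\mu(b)),\qquad \mu(\refl a)=0,\qquad
\mu(\J a\,C\,d\,b\,e)=\mu(d),
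\end{gather*}
and let $\mu$ be $1$ on universes and on $\Pi$-, $\Sigma$- and identity types. A
substitution $\sigma$ \emph{respects marks} if $\mu(x^r\sigma)=r$ for all variables.
\end{definition}

We proceed by induction on the stages of an environment of $\Kpi$. Suppose that, at the
current stage, marks $\mu(c)$ and markings of all $A_c$, of the bodies in $\delta$-rules,
and of the $\Xi_k$ and $\rhs_k$ in $\iota$-rules have been chosen, and that the unforced
fields of subsingletons have mark $0$. One more induction hypothesis, (H), is stated below.

A \emph{marked step} contracts a redex inside a marked term, provided that the redex and
its contractum have the same $\mu$, and that the substitution performed by a $\beta$- or
$\iota$-step respects marks.

\paragraph{The collapse.}
The term $t^\circ$ is obtained from $t$ by replacing each maximal subterm with $\mu=0$ by
a new constant $\star$, replacing $\Srt n$ by $\Srt\eps(n)$, and dropping all marks except
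those on $\Pi$ and $\Sigma$. Let $L$ be the set of all terms of this syntax. If $\sigma$
respects marks, then $\mu(t\sigma)=\mu(t)$ and $(t\sigma)^\circ=t^\circ\sigma^\circ$. Let
$\approx$ be the convertibility on $L$ generated by
\begin{itemize}
\item $\beta$, the two projection rules, and $c\to t_c^\circ$ for each $\delta$-rule;
\item $\J a\,C\,d\,b\,e\to d$, for arbitrary $e$;
\item $\rec^v\,\bar p\,C\,\bar m\,\bar\imath\,(c'_k\,\bar p'\,\bar y)\to
  \rhs_k^\circ[\hat y/\bar y]$, for each $\iota$-rule with $v>0$ and $n>0$;
\item $\rec^v\,\bar p\,C\,\bar m\,\bar\imath\,z\to\rhs_1^\circ[\hat y/\bar y]$, for
  arbitrary $z$, if $v>0$ and $\rec^v$ is a subsingleton recursor with an $\iota$-rule.
\end{itemize}
The last rule is well formed because unforced fields, having mark $0$, do not occur in
$\rhs_1^\circ$.

\begin{lemma}[Injectivity]\label{lem:inj}
Consider the terms of $L$ that are universes, $\Pi$-types, $\Sigma$-types, identity types,
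or applications of an inductive family. If two of them are related by $\approx$, they have
the same head, including its marks, and their components are related by $\approx$.
\end{lemma}

\begin{proof}
The rules are left-linear and do not overlap. Such a combinatory reduction system is
confluent \cite[Theorem~II.3.11]{klop}. A term of one of the listed forms reduces only
inside its components.
\end{proof}

\begin{definition}[The sorting system]
In a judgment $\Gamma\Vdash t:T$, the subject $t$ is a marked term, $T\in L$, and $\Gamma$
gives each of finitely many variables one mark and one element of $L$. The rules are the
following, with $\Gamma$ omitted.
\[
\begin{array}{l@{\qquad}l}
x^r:T & \text{if }(x^r{:}T)\in\Gamma\\
c:A_c^\circ,\quad \Srt n:\Srt1\\
\Pi^{rs}x{:}A.\,B:\Srt s &\text{if }A:\Srt r\text{ and }x^r{:}A^\circ\Vdash B:\Srt s\\
\Sigma^{rs}x{:}A.\,B:\Srt\max(r,s)&\text{under the same premises}\\
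\lambda x^r{:}A.\,b:\Pi^{r\mu(b)}x{:}A^\circ.\,U
  &\text{if }A:\Srt r\text{ and }x^r{:}A^\circ\Vdash b:U\\
f\,a:U[a^\circ/x]&\text{if }f:\Pi^{\mu(a)\mu(f)}x{:}T.\,U\text{ and }a:T\\
\pair ab:\Sigma^{\mu(a)\mu(b)}x{:}T.\,U&\text{if }a:T\text{ and }b:U[a^\circ/x]\\
\fst^r u:T,\quad \snd^s u:U[(\fst^r u)^\circ/x]&\text{if }u:\Sigma^{rs}x{:}T.\,U\\
\Id A\,a\,b:\Srt0&\text{if }A:\Srt r,\ a:A^\circ,\ b:A^\circ,\ \mu(a)=\mu(b)=r\\
\refl a:\Id T\,a^\circ a^\circ&\text{if }a:T\\
\J a\,C\,d\,b\,e:C^\circ\,b^\circ\,{\star}
  &\text{if }a:T,\ b:T,\ C:U,\ d:C^\circ\,a^\circ\,{\star},\ e:\Id T\,a^\circ b^\circ\\
t:T'&\text{if }t:T\text{ and }T\approx T'.
\end{array}
\]
A marked context is \emph{sorted} if each entry $x^r{:}B$ has $B:\Srt r$ in the collapse of
the preceding entries. A marked judgment $\Gamma\vdash t:A$ is \emph{sorted} if $\Gamma$ is
sorted, $\Gamma^\circ\Vdash t:A^\circ$, and $\Gamma^\circ\Vdash A:\Srt\mu(t)$. A marked
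judgment $\Gamma\vdash A\le B$ is \emph{sorted} if $\Gamma$ is sorted, $A$ and $B$ have a
common type $\Srt r$, and $A^\circ\approx B^\circ$.
\end{definition}

The remaining induction hypothesis is:
\begin{itemize}
\item[(H)] The judgments $\vdash c:A_c$, $\ \vdash t_c:A_c$ and
$\Xi_k\vdash\rhs_k:C\,\bar t_k\,(c_k\,\bar p\,\bar y)$ are sorted, for all constants,
$\delta$-rules and $\iota$-rules of the current stage.
\end{itemize}

\begin{lemma}[Structural properties]\label{lem:struct}\leavevmode
\begin{enumerate}
\item If $\Gamma\Vdash t:T$, then the rule for the outermost form of $t$ derives
  $\Gamma\Vdash t:T_0$ for some $T_0\approx T$.
\item Suppose $\Gamma\Vdash t:T$, $\sigma$ respects marks, and
  $\Gamma'\Vdash x\sigma:U\sigma^\circ$ for every $x{:}U$ in $\Gamma$. Then
  $\Gamma'\Vdash t\sigma:T\sigma^\circ$. In particular, a context may be extended, and its
  entries may be replaced by convertible ones.
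\item Suppose $A_c^\circ=\Pi x_1{:}T_1\cdots\Pi x_l{:}T_l.\,U$ and
  $\Gamma\Vdash c\,a_1\cdots a_l:T$. Then $\mu(a_j)$ is the mark of $x_j$,
  $\Gamma\Vdash a_j:T_j[\bar a^\circ/\bar x]$, and $T\approx U[\bar a^\circ/\bar x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) and (2) are inductions on the derivation; for (2), treat extension of the context
first. (3) follows by induction on $l$ from (1) and Lemma~\ref{lem:inj}.
\end{proof}

Pairs and reflexivity proofs are not annotated, so types are not unique up to $\approx$.
Two types of a term do agree along the eliminations of that term, and this suffices. The
relation $\sim$ in the next proof plays the part of the observations in
\cite[\S2.9.3]{will}.

\begin{lemma}[Uniqueness of marks]\label{lem:unique}
If $\Gamma\Vdash t:T$, $\Gamma\Vdash t':T'$ and $|t|=|t'|$, then $t=t'$. If moreover $T$
and $T'$ are universes, they are equal.
\end{lemma}

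\begin{proof}
For $w\in L$ put $[w]_1=w$ and $[w]_0=\star$. Define $T\sim_wT'$ inductively by four
clauses.
\begin{enumerate}[label=(\alph*)]
\item $T\approx T'$.
\item Each of $T$ and $T'$ is convertible with an identity type.
\item $T\approx\Pi^{rs}x{:}T_1.\,T_2$, $\ T'\approx\Pi^{rs}x{:}T_1'.\,T_2'$, and
  $T_2\sim_{[w\,x]_s}T_2'$, with $x$ not free in $w$.
\item $T\approx\Sigma^{rs}x{:}T_1.\,T_2$, $\ T'\approx\Sigma^{rs}x{:}T_1'.\,T_2'$,
  $\ T_1\sim_{w_1}T_1'$, and $T_2[w_1/x]\sim_{w_2}T_2'[w_1/x]$, where
  $w_1=[\fst\,w]_r$ and $w_2=[\snd\,w]_s$.
\end{enumerate}
By induction, $\sim$ is closed under substitution and respects $\approx$ in all three
arguments. By Lemma~\ref{lem:inj} it can be inverted: related universes are equal, and
related $\Pi$- or $\Sigma$-types have the same marks and components related as in (c) or
(d). If they were related by (a), their components are again related by (a).

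We show by induction on $|t|$ that $t=t'$ and $T\sim_{t^\circ}T'$. By
Lemma~\ref{lem:struct}(1), we may assume that both derivations end with the rule for the
form of $t$.
\begin{itemize}
\item For variables, constants and universes, (a) applies.
\item For $\Pi$ and $\Sigma$, the induction hypothesis identifies the domains and the
  marks $r$. The extended contexts then coincide, and it identifies the codomains and the
  marks $s$. Now (a) applies.
\item For $t=\lambda x^r{:}A.\,b$, the domains, the marks $r$ and the bodies agree in the
  same way, and $U\sim_{b^\circ}U'$. Since $[t^\circ x]_{\mu(b)}\approx b^\circ$, clause
  (c) applies.
\item For $t=f\,a$, the subterms agree, and inversion gives
  $U\sim_{[f^\circ x]_{\mu(f)}}U'$. Substitute $a^\circ$ for $x$, and note that
  $[f^\circ a^\circ]_{\mu(f)}=t^\circ$.
\item For $t=\pair ab$, the subterms agree, $[\fst\,t^\circ]_{\mu(a)}\approx a^\circ$ and
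  $[\snd\,t^\circ]_{\mu(b)}\approx b^\circ$. So (d) applies.
\item For a projection of $u$, inversion shows that the two $\Sigma$-types of $u$ have the
  same marks, so the projections do too. It also relates their types, because
  $[\fst\,u^\circ]_r=(\fst^ru)^\circ$ and $[\snd\,u^\circ]_s=(\snd^su)^\circ$.
\item For $\mathsf{Id}$, $\mathsf{refl}$ and $\mathsf J$, all immediate subterms are typed
  and hence agree. Clause (b) applies to $\mathsf{refl}$, and (a) to the other two.\qedhere
\end{itemize}
\end{proof}

It follows that the telescopes and index terms of an inductive declaration are marked in
the same way wherever they occur in the judgments of (H). With Lemma~\ref{lem:struct}, (H)
also gives $\mu(t_c)=\mu(c)$, $\mu(D)=1$, $\mu(c_k)=\eps(n)$, and
$\mu(\rec^v)=\mu(\rhs_k)=\eps(v)$.

\begin{lemma}[Lifting of reductions]\label{lem:lift}
If $\Gamma\Vdash t:T$ and $|t|\to w$, then there is a marked step $t\to t'$ with $|t'|=w$,
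$\mu(t')=\mu(t)$, $t'^\circ\approx t^\circ$ and $\Gamma\Vdash t':T$.
\end{lemma}

\begin{proof}
Use induction on $t$. The types, contexts and side conditions in a sorting rule depend on a
subterm only through its $\mu$ and its collapse. A step inside a subterm is therefore
handled by the induction hypothesis, conversion, and Lemma~\ref{lem:struct}(2).

Let the step be at the root. It suffices to show that it is a marked step and preserves
the type. Indeed, if $\mu(t)=0$ then both collapses are $\star$, and otherwise $t^\circ$
reduces to $t'^\circ$ by a rule of $L$. We use Lemmas~\ref{lem:inj} and~\ref{lem:struct}
throughout.

For $(\lambda x^r{:}A.\,b)\,a$ we have $x^r{:}A^\circ\Vdash b:U$, $\ a:T_1$,
$\ T\approx U_1[a^\circ/x]$, and
$\Pi^{r\mu(b)}x{:}A^\circ.\,U\approx\Pi^{\mu(a)\mu(b)}x{:}T_1.\,U_1$. Hence $r=\mu(a)$ and
$a:A^\circ$, and $b[a/x]$ has the type $U[a^\circ/x]\approx T$.

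For a projection of $\pair ab$ we have $a:T_0$, $\ b:U_0[a^\circ/x]$, and
$\Sigma^{\mu(a)\mu(b)}x{:}T_0.\,U_0\approx\Sigma^{rs}x{:}T_1.\,U_1$, the latter being the
type used by the projection. Hence $r=\mu(a)$, $s=\mu(b)$, $T_0\approx T_1$, and
$U_0[a^\circ/x]\approx U_1[(\fst^r\pair ab)^\circ/x]$.

For $\J a\,C\,d\,b\,(\refl a')$ we have
$\Id T_0\,a'^\circ a'^\circ\approx\Id T_1\,a^\circ b^\circ$. Hence
$a^\circ\approx b^\circ$, and $d$ has the type $C^\circ\,b^\circ\,{\star}$. The case of
$\delta$ is given by (H).

Finally let $t=\rec^v\,\bar p\,C\,\bar m\,\bar\imath\,z$ with $z=c'_k\,\bar p'\,\bar a$,
where the letters now stand for terms. By Lemma~\ref{lem:struct}(3), the arguments of
$\rec^v$ and of $c_k'$ have the marks and types that their telescopes prescribe, and
$T\approx C^\circ\,\bar\imath^\circ z^\circ$. The same lemma shows that the result type of
$c'_k$ at $\bar p',\bar a$ is convertible with $D\,\bar p^\circ\,\bar\imath^\circ$. Thus
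$c_k'$ belongs to the same instance as $\rec^v$, so that $c'_k=c_k$, and
$\bar p'^\circ\approx\bar p^\circ$. The substitution $\sigma=(\bar p,C,\bar m,\bar a)$ for
$\Xi_k$ therefore satisfies the hypotheses of Lemma~\ref{lem:struct}(2), and
$\bar t_k^\circ\sigma^\circ\approx\bar\imath^\circ$.

Let $y_j$ be forced at position $\ell$. The $\ell$-th entry of $\Delta_I$, instantiated at
$t_{k,1},\dots,t_{k,\ell-1}$, is typed in the sorting system by
Lemma~\ref{lem:struct}(2) and~(3). By Lemma~\ref{lem:unique} it equals $B_j$ as a marked
term and lies in the same universe. Hence $\mu(i_\ell)=\mu(a_j)$ and
$i_\ell:B_j^\circ\sigma^\circ$. Also $i_\ell^\circ\approx a_j^\circ$, since
$t_{k,\ell}=y_j$. So the substitution $\hat\sigma$ that uses $i_\ell$ for each forced
$y_j$ satisfies the same hypotheses, and $\hat\sigma^\circ\approx\sigma^\circ$. By (H),
the contractum $\rhs_k\hat\sigma$ has the type
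\[
(C\,\bar t_k\,(c_k\,\bar p\,\bar y))^\circ\hat\sigma^\circ\ \approx\
C^\circ\,\bar\imath^\circ z^\circ\ \approx\ T .
\]
Both the redex and the contractum have $\mu=\eps(v)$.
\end{proof}

\begin{corollary}[Joinable types]\label{cor:join}
If $\Gamma\Vdash A:\Srt r$, $\Gamma\Vdash B:\Srt s$ and $|A|\equiv|B|$, then $A$ and $B$
have a common reduct by marked steps, $A^\circ\approx B^\circ$, and $r=s$.
\end{corollary}

\begin{proof}
Lift both reductions by Lemma~\ref{lem:lift}, and apply Lemma~\ref{lem:unique} to their
endpoints.
\end{proof}

\begin{proposition}[Marking of derivations]\label{prop:mark}
Every derivable judgment of $\Kpi$ has a unique sorted marking. When all judgments of a
derivation are so marked, each inference remains an instance of its rule, with
substitutions that respect marks and with $\equiv$ witnessed by marked steps. In
\textsc{Form} the marks are $\eps(n),\eps(n')$. In the introduction and elimination rules
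for $\Pi$ and $\Sigma$, the marks satisfy the constraints of the corresponding sorting
rules. The two products in \textsc{S-$\Pi$} have the same marks.
\end{proposition}

\begin{proof}
Uniqueness is Lemma~\ref{lem:unique}. By that lemma and Lemma~\ref{lem:struct}(2), a term
that occurs in several premises is marked in the same way in each. Moreover, if $a:A$ is
sorted and $A:\Srt r$, then $\mu(a)=r$; the marking of $B[a/x]$ is then obtained by
substitution, and it lies in the same universe of the sorting system as $B$. We argue by
induction on the derivation.
\begin{itemize}
\item Contexts, variables, universes, \textsc{Form}, \textsc{Id-F} and \textsc{Id-I} follow
  from the corresponding sorting rules. Constants follow from (H).
\item In \textsc{$\Pi$-I} the second premise gives $B:\Srt\mu(b)$. So the product is marked
  $\Pi^{r\mu(b)}$ and has type $\Srt\mu(b)$, as required.
\item In \textsc{$\Pi$-E} we have $\Pi^{rs}x{:}A.\,B:\Srt\mu(f)$. So $s=\mu(f)$,
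  $A:\Srt r$ and $B:\Srt s$. Then $\mu(a)=r$, the sorting rule applies, and
  $B[a/x]:\Srt\mu(f\,a)$.
\item In \textsc{$\Sigma$-I}, with type $\Sigma^{rs}x{:}A.\,B$, we get $\mu(a)=r$ and then
  $\mu(b)=s$. So the pair has $\mu=\max(r,s)$. In \textsc{$\Sigma$-E}, mark the projections
  $r$ and $s$.
\item In \textsc{Id-E} the type of $C$ has type $\Srt1$, so $\mu(C)=1$. The typing of
  $\Id A\,a\,b$ gives $a:A^\circ$, $\mu(a)=\mu(b)$ and $\mu(e)=0$. By the rule for
  application, $C\,a\,(\refl a)$ and $C\,b\,e$ both have type $\Srt\eps(v)$. Hence
  $\mu(d)=\eps(v)$. Their collapses are $C^\circ\,a^\circ\,{\star}$ and
  $C^\circ\,b^\circ\,{\star}$, so the sorting rule for $\mathsf J$ applies.
\item In \textsc{PI}, all of $x$, $p$, $q$ have mark $0$. So $B[p/x]$ and $B[q/x]$ lie in
  the same universe and have the same collapse $B^\circ[\star/x]$.
\item \textsc{Sub}, \textsc{S-Cum} and \textsc{S-Trans} are immediate, and \textsc{S-Conv}
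  is Corollary~\ref{cor:join}. In \textsc{S-$\Pi$} that corollary, applied to the domains,
  equates the first marks and gives $A^\circ\approx A'^\circ$. Hence $B$ is marked in the
  same way under $x{:}A$ and under $x{:}A'$. The codomain premise then equates the second
  marks and gives $B^\circ\approx B'^\circ$.
\end{itemize}
It remains to pass to the next stage. By Lemma~\ref{lem:validity} and the well-formedness
of the environment, the types, bodies and right-hand sides that it adds are typed at the
current stage. Mark them by what has just been proved, and define $\mu(c)$ by
$A_c:\Srt\mu(c)$. A field with $B_j:\Prop$ receives mark $0$. Sorting judgments persist
when constants and rules are added, so (H) holds at the next stage.
\end{proof}

The relation $\approx$ has now served its purpose. The models interpret marked steps only.

\section{Two interpretations of raw terms}\label{sec:frames}

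\paragraph{Common clauses.}
Let $W=\bigcup_nV_n$. Each interpretation takes values in a preordered set $(\DD,\below)$
that contains $\emptyset$ and has a least element $\bot$. A \emph{semantic type} is a set
$X\in W$ with $X\subseteq\DD$ in which no two distinct elements have a common upper bound.
Each $z\in W$ will have a code $\code z\in\DD$, and codes of distinct sets will have no
common upper bound. Put
\[
\mathcal U_0=\{\code X: X\subseteq\{\emptyset\}\},\qquad
\mathcal U_{n+1}=\{\code X: X\in V_n\text{ is a semantic type}\}.
\]
We shall define $\sem t\rho\in\DD$ by recursion on $t$, for \emph{all} terms $t$ and all
assignments $\rho$ of elements of $\DD$ to variables, given values for the constants.

\begin{definition}[Denotation and value]
At $\rho$, the term $A$ \emph{denotes} the semantic type $X$ if
$\code X\below\sem A\rho$. The term $t$ \emph{has the value $a$ in $X$} if $a\in X$ and
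$a\below\sem t\rho$.
\end{definition}

A term denotes at most one type and has at most one value in a given type. Both relations
persist when $\sem\cdot\rho$ increases.

Each interpretation will have codes $\fun f$ for functions and $(a,b)$ for pairs. For a
semantic type $X$ and a family $F$ of semantic types over $X$, put
\[
\Pi(X,F)=\Bigl\{\fun f: f\in\prod_{a\in X}F(a)\Bigr\},\qquad
\Sigma(X,F)=\{(a,b):a\in X,\ b\in F(a)\}.
\]
These count as defined only if they belong to $W$. The following clauses are shared.
\begin{itemize}
\item $\sem x\rho=\rho(x)$, $\ \sem c\rho$ is the value of $c$, and
  $\sem{\Srt n}\rho=\code{\mathcal U_n}$.
\item $\sem{\refl a}\rho=\emptyset$ and $\sem{\J a\,C\,d\,b\,e}\rho=\sem d\rho$.
\item $\sem{\Pi x{:}A.\,B}\rho=\code{\Pi(X,F)}$ if $A$ denotes $X$ at $\rho$, $B$ denotes
  $F(a)$ at $\rho[x\mapsto a]$ for all $a\in X$, and $\Pi(X,F)$ is defined. Otherwise it is
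  $\bot$. The clause for $\Sigma$ is the same.
\item If $A$ denotes $X$ and $t,u$ have the values $a,b$ in $X$, then
  $\sem{\Id A\,t\,u}\rho$ is $\code{\{\emptyset\}}$ for $a=b$ and $\code\emptyset$ for
  $a\ne b$. Otherwise it is $\bot$.
\end{itemize}

\subsection{The stratified interpretation}

Here terms are marked, substitutions respect marks, and steps are marked steps. Let
$\DD=W\cup\{\bot\}$ with a new element $\bot$ and the flat order, and let $\code z=z$. Every
member of $W$ is a semantic type, and $\mathcal U_{n+1}=V_n$.

The codes depend on the marks $r,s$ of the type former. The code $\fun f$ is the graph of
$f$ if $s=1$, and $\emptyset$ if $s=0$. The code $(a,b)$ is $\emptyset$ if $r=s=0$, and the
ordered pair otherwise. For $\Pi(X,F)$ and $\Sigma(X,F)$ to be defined we also require
$X\subseteq\{\emptyset\}$ if $r=0$, and $F(a)\subseteq\{\emptyset\}$ for all $a$ if $s=0$.

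If $\mu(t)=0$, then $\sem t\rho=\emptyset$; this overrides all other clauses. Otherwise,
$\sem{\lambda x{:}A.\,b}\rho$ is the graph of $a\mapsto\sem b\rho[x\mapsto a]$ on
$\sem A\rho$, and application, pairing and projection are the set-theoretic operations. In
each of these cases the result is $\bot$ if a value used is $\bot$, if the operation does
not apply, or if its result is not in $W$.

\subsection{The coherent interpretation}

Here the terms are those of $\Kext$, and there are no marks.

\begin{definition}[Tokens and cliques]
The set of \emph{tokens} is the least subset of $W$ that contains an \emph{atom} $(0,z)$
for each $z\in W$, and an \emph{arrow} $(a\mapsto\tau)=(1,(a,\tau))$ for each token $\tau$
and each set $a\in W$ of tokens. These are ordinary ordered pairs. For sets $x,y$ of
tokens, $x\below y$ means that each token of $x$ is $\le$ some token of $y$, and
$x\frown y$ means that no token of $x$ conflicts with a token of $y$. Order and conflict on
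tokens are defined by recursion on the larger of the two ranks.
\begin{itemize}
\item Two atoms are related by $\le$ if they are equal, and conflict if they are not.
\item $(a\mapsto\sigma)\le(b\mapsto\tau)$ if and only if $b\below a$ and $\sigma\le\tau$.
  These two arrows conflict if and only if $a\frown b$ and $\sigma$ conflicts with $\tau$.
\item An atom and an arrow are neither comparable nor in conflict.
\end{itemize}
A \emph{clique} is a set $x$ of tokens with $x\frown x$. It is \emph{small} if $x\in W$.
\end{definition}

Let $\DD$ be the set of all cliques, with $\bot=\emptyset$ and $\code z=\{(0,z)\}$. Call a
function $f$ from a set of small cliques to $\DD$ \emph{coherent} if $a\frown b$ implies
$f(a)\frown f(b)$. For such $f$, and for $x,y\in\DD$, put
\[
\fun f=\{(a\mapsto\tau):a\in\operatorname{dom}f,\ \tau\in f(a)\},\qquad
x\cdot y=\{\tau:(a\mapsto\tau)\in x\text{ for some }a\below y\}.
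\]
The first is Aczel's trace. The second is application as in the graph models of the
$\lambda$-calculus.

\begin{lemma}[Traces]\label{lem:trace}\leavevmode
\begin{enumerate}
\item $\below$ is a preorder. If $x\below x'$, $y\below y'$ and $x'\frown y'$, then
  $x\frown y$. Cliques $x,y$ have a common upper bound if and only if $x\frown y$.
\item $x\cdot y$ is a clique, and it is monotone in $x$ and in $y$.
\item Every function from a semantic type to $\DD$ is coherent. So is every monotone
  function on the set of all small cliques.
\item For coherent $f$, the trace $\fun f$ is a clique,
  $\fun f\cdot y=\bigcup\{f(a):a\in\operatorname{dom}f,\ a\below y\}$, and
  \begin{equation}\label{eq:adj}
  \fun f\below x\iff f(a)\below x\cdot a\text{ for all }a\in\operatorname{dom}f.
  \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Reflexivity and transitivity of $\le$ follow by induction on the largest rank involved.
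The same induction shows that conflict passes upward along $\le$. For atoms this is clear.
Suppose that $(a\mapsto\sigma)\le(a'\mapsto\sigma')$ and
$(b\mapsto\tau)\le(b'\mapsto\tau')$, and that the two smaller arrows conflict. Then
$a'\below a$, $b'\below b$ and $a\frown b$. By induction $a'\frown b'$ and $\sigma'$
conflicts with $\tau'$, so the larger arrows conflict. This proves the second claim, and
hence one direction of the third. For the other direction take $x\cup y$.

(2) If $(a\mapsto\sigma),(b\mapsto\tau)\in x$ and $a,b\below y$, then $a\frown b$ by (1).
So $\sigma$ and $\tau$ do not conflict. If $x\below x'$, $y\below y'$,
$(a\mapsto\tau)\in x$ and $a\below y$, then $x'$ contains some $(a'\mapsto\tau')$ with
$a'\below a\below y'$ and $\tau\le\tau'$.

(3) In a semantic type, $a\frown b$ implies $a=b$ by (1). In the second case,
$f(a\cup b)$ bounds $f(a)$ and $f(b)$.

(4) The first two claims restate the definitions. For \eqref{eq:adj}, an arrow
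$(a\mapsto\tau)$ lies below a token of $x$ exactly when $\tau$ lies below a token of
$x\cdot a$.
\end{proof}

Let the code $(x_0,\dots,x_l)$ of a tuple of cliques be the trace of $\code j\mapsto x_j$.
Then $(x_0,\dots,x_l)\cdot\code j=x_j$ and $(\emptyset,\emptyset)=\emptyset$. The remaining
clauses are
\begin{gather*}
\sem{\lambda x.\,b}\rho=\fun{\,a\mapsto\sem b\rho[x\mapsto a]\,},\qquad
\sem{t\,u}\rho=\sem t\rho\cdot\sem u\rho,\\
\sem{\pair tu}\rho=(\sem t\rho,\sem u\rho),\qquad
\sem{\fst\,u}\rho=\sem u\rho\cdot\code0,\qquad
\sem{\snd\,u}\rho=\sem u\rho\cdot\code1,
\end{gather*}
where $a$ ranges over all small cliques. By Lemma~\ref{lem:trace} and a simultaneous
induction on $t$, the set $\sem t\rho$ is a clique and is monotone in $\rho$.

\subsection{Properties of both interpretations}

In parts (3)--(6) of the next lemma, $\Pi(X,F)$ or $\Sigma(X,F)$ is assumed to be defined,
and $f\in\prod_{a\in X}F(a)$. In the stratified case the marks of the terms must fit the
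marks $r,s$ of that type as in the sorting rules.

\begin{lemma}[Basic properties]\label{lem:common}\leavevmode
\begin{enumerate}
\item $\sem t\rho$ depends only on the values of the free variables and constants of $t$.
  It is monotone in $\rho$, and $\sem{t\sigma}\rho=\sem t(x\mapsto\sem{x\sigma}\rho)$. Hence,
  if $a\below\sem u\rho$ and $B$ denotes $Y$ at $\rho[x\mapsto a]$, then $B[u/x]$ denotes
  $Y$ at $\rho$.
\item $\Pi(X,F)$ and $\Sigma(X,F)$, when defined, are semantic types, and their elements
  determine the functions and pairs that they code. If $\code X\in\mathcal U_n$ and all
  $\code{F(a)}\in\mathcal U_{n'}$, then both are defined, for the marks $\eps(n),\eps(n')$,
  and their codes lie in $\mathcal U_{\mathrm{imax}(n,n')}$ and $\mathcal U_{\max(n,n')}$
  respectively. Also $\code{\mathcal U_n}\in\mathcal U_{n+1}$.
\item If $A$ denotes $X$ and $f(a)\below\sem t\rho[x\mapsto a]$ for all $a\in X$, then
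  $\fun f\below\sem{\lambda x{:}A.\,t}\rho$.
\item If $\fun f\below\sem t\rho$ and $u$ has the value $a$ in $X$, then
  $f(a)\below\sem{t\,u}\rho$.
\item Let $\sem t\rho=\fun f$, with $s=1$ in the stratified case. Then $\sem{t\,u}\rho$ is
  $f(a)$ if $u$ has the value $a$ in $X$, and $\bot$ if $u$ has no value in $X$. If
  $\sem t\rho=\bot$, then $\sem{t\,u}\rho=\bot$.
\item Let $a\in X$ and $b\in F(a)$. If $a\below\sem t\rho$ and $b\below\sem u\rho$, then
  $(a,b)\below\sem{\pair tu}\rho$. If $(a,b)\below\sem w\rho$, then
  $a\below\sem{\fst\,w}\rho$ and $b\below\sem{\snd\,w}\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each clause is monotone in the interpretations of the immediate subterms, and (1) follows
by induction on $t$. In the stratified case, (3)--(6) and the first sentence of (2) are
properties of graphs and ordered pairs. Where a mark is $0$, the element concerned is
$\emptyset$ by the conditions for being defined.

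In the coherent case, suppose $\fun f$ and $\fun g$ lie below $x$. By \eqref{eq:adj}, the
elements $f(a)$ and $g(a)$ of $F(a)$ lie below $x\cdot a$, so $f=g$. If two pairs lie below
$x$, their first components agree for the same reason, and then so do their second
components. For (3), every token of $\fun f$ lies below a token of the abstraction with the
same argument $a$. Parts (4)--(6) follow from Lemma~\ref{lem:trace}(2) and~(4).

It remains to check the universes. In both interpretations, if $n'=0$, then
$\fun f=\emptyset$ for every $f$, however large $X$ is. If $n=n'=0$, the only possible pair
has code $\emptyset$. The other cases hold because each $V_n$ is a Grothendieck universe,
$\mathcal U_0\in V_0$, and $\mathcal U_{n+1}\subseteq V_n\in V_{n+1}$.
\end{proof}

\begin{definition}[Sound valuation]
A valuation of the constants of a stage is \emph{sound} if each $A_c$ denotes a type that
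contains $\sem c$, and $\sem t\rho\below\sem{t'}\rho$ for every $\delta$- or $\iota$-step
$t\to t'$ at the root and every $\rho$.
\end{definition}

\begin{lemma}[Reduction is increasing]\label{lem:increase}
Under a sound valuation, $t\to t'$ implies $\sem t\rho\below\sem{t'}\rho$ for all $\rho$.
Hence, if $A\equiv B$, and $A$ and $B$ denote $X$ and $Y$ at $\rho$, then $X=Y$.
\end{lemma}

\begin{proof}
The clauses are monotone and marked steps preserve $\mu$, so only steps at the root
matter. The cases of $\delta$ and $\iota$ are assumed, and $\mathsf J$ gives an equality.
In the stratified case, a $\beta$- or projection redex with $\mu=0$ and its contractum are
both interpreted by $\emptyset$. One with $\mu=1$ is interpreted either by $\bot$ or as its
contractum is.

In the coherent case, $\sem{(\lambda x.\,b)\,u}\rho$ is the union of the
$\sem b\rho[x\mapsto a]$ over small $a\below\sem u\rho$. By Lemma~\ref{lem:common}(1) it
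lies below $\sem{b[u/x]}\rho$. Projections give equalities. Both $\eta$-rules are instances
of $\fun{a\mapsto x\cdot a}\below x$, which holds by \eqref{eq:adj}.

For the last claim, a common reduct of $A$ and $B$ denotes both $X$ and $Y$.
\end{proof}

The common reduct in this lemma need not be typable, and confluence plays no part.

\section{Soundness and consistency}\label{sec:sound}

We treat two cases together: derivations of $\Kpi$, marked by Proposition~\ref{prop:mark},
under the stratified interpretation; and derivations of $\Kext$ under the coherent one.

\subsection{The typing rules}

An assignment $\rho$ \emph{satisfies} $\Gamma$ if, for each $x{:}A$ in $\Gamma$, the term
$A$ denotes at $\rho$ a type that contains $\sem x\rho$. Whenever we extend an assignment
by $x\mapsto a$ with $a\in X$ and $x$ of mark $0$, we shall have $X\subseteq\{\emptyset\}$.
So $x$ is interpreted by $a$ in that case too.

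\begin{proposition}[Soundness]\label{prop:sound}
Fix a sound valuation, and let $\rho$ satisfy $\Gamma$. If $\Gamma\vdash t:A$, then $A$
denotes a type in which $t$ has a value. If $\Gamma\vdash A\le B$, then $A$ and $B$ denote
types $X$ and $Y$ such that every element of $X$ lies above an element of $Y$.
\end{proposition}

\begin{proof}
By induction on the derivation. Numbers refer to Lemma~\ref{lem:common}, whose conditions
on marks are supplied by Proposition~\ref{prop:mark}.
\begin{itemize}
\item Variables and constants hold by hypothesis. Universes and \textsc{Form} hold by (2).
\item In \textsc{$\Pi$-I} the product denotes some $\Pi(X,F)$. For $a\in X$, let $g(a)$ be
  the value of the body in $F(a)$ at $\rho[x\mapsto a]$. By (3), the abstraction has the
  value $\fun g$. In \textsc{$\Pi$-E}, let the function have the value $\fun g$ and the
  argument the value $a_0$. By (1) the result type denotes $F(a_0)$, and by (4) the
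  application has the value $g(a_0)$. The rules for $\Sigma$ follow in the same way from
  (1) and (6).
\item \textsc{Id-F} and \textsc{Id-I} hold by the clause for identity types. In
  \textsc{Id-E} the type of $e$ denotes an inhabited type. So $a$ and $b$ have the same
  value $a_0$, and both $e$ and $\refl a$ have the value $\emptyset$. By (4), both
  $C\,a\,(\refl a)$ and $C\,b\,e$ denote the type that the value of $C$ assigns to $a_0$ and
  $\emptyset$. The value of $d$ in this type is also that of the conclusion.
\item In \textsc{PI}, $P$ denotes $\{\emptyset\}$, and $p$ and $q$ both have the value
  $\emptyset$. By (1), $B[p/x]$ and $B[q/x]$ both denote the type that $B$ denotes at
  $\rho[x\mapsto\emptyset]$. In \textsc{Reflect}, $A$ and $B$ have the same value in
  $\mathcal U_n$, so they denote the same type.
\item \textsc{Sub} and \textsc{S-Trans} use transitivity of $\below$. \textsc{S-Conv} is
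  Lemma~\ref{lem:increase}. \textsc{S-Cum} and \textsc{S-Prop} are inclusions between the
  $\mathcal U_n$.
\item In \textsc{S-$\Pi$} and \textsc{S-$\Pi^-$}, let the two sides denote $\Pi(X,F)$ and
  $\Pi(X',F')$. For \textsc{S-$\Pi$}, Lemma~\ref{lem:increase} gives $X=X'$. In the
  stratified case $F(a)\subseteq F'(a)$ and the marks agree, so the first product is
  contained in the second.

  In the coherent case, for either rule, take $\fun f\in\Pi(X,F)$ and $a'\in X'$. There is
  $a\in X$ with $a\below a'$. By monotonicity, $B$ denotes $F(a)$ at $\rho[x\mapsto a']$.
  The codomain premise yields $f'(a')\in F'(a')$ with
  $f'(a')\below f(a)=\fun f\cdot a'$. Then $\fun{f'}\below\fun f$ by \eqref{eq:adj}.
\item In \textsc{S-$\Sigma$}, take $(a,b)\in\Sigma(X,F)$ and $a'\in X'$ below $a$. By
  monotonicity, $B'$ denotes $F'(a')$ at $\rho[x\mapsto a]$. So some $b'\in F'(a')$ lies
  below $b$, and $(a',b')\below(a,b)$.\qedhere
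\end{itemize}
\end{proof}

\subsection{Inductive families}

A \emph{tuple} of a telescope $\Delta$ is a list of elements, each in the type that its
entry denotes at the preceding elements. Elements of the type denoted by $\Pi\Delta.\,B$
correspond to dependent functions $g$ on tuples. We write $\fun g$ for the iterated code,
and we apply codes as functions. The code depends on $g$, on the types denoted by the
entries of $\Delta$, and on the marks. It does not depend on the types denoted by $B$.

\begin{lemma}[Inductive declarations]\label{lem:ind}
A sound valuation extends to a sound valuation across an inductive declaration.
\end{lemma}

\begin{proof}
Fix an instance, with result sort $\Srt n$. Bold letters stand for semantic elements and
tuples. If $n=0$, put $\con_k(\bv a)=\emptyset$. If $n>0$, put
$\con_k(\bv a)=(\code k,\bv a)$ in the coherent case. In the stratified case use the book's
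tuple of $k$ and $\bv a$; any injective coding under which the $V_n$ are closed will do.

\emph{The family.}
A \emph{candidate} $Z$ assigns to each tuple $(\bv p,\bv i)$ of $\Delta_P,\Delta_I$ a type
whose code is in $\mathcal U_n$. It gives $D$ a value in its declared type. Give the other
instances of $D$ any values in their types; they do not occur in the telescopes or index
terms. This valuation is sound for the stage that adds $D$, so
Proposition~\ref{prop:sound} applies to (I1) and (I2).

A \emph{$Z$-tuple} for $k$ and $\bv p$ is a tuple $\bv a$ of $\Delta_k$ at $\bv p$ under
this valuation. Its \emph{indices} are the values of $\bar t_k$, which form a tuple of
$\Delta_I$. A recursive component $\bv a_j$ codes a function that sends each tuple $\bv b$
of $\Theta_j$ into $Z(\bv p,\bv u_j(\bv b))$, where $\bv u_j(\bv b)$ lists the values of
$\bar u_j$. This is the only place where $Z$ enters. So, if $Z\subseteq Z'$ pointwise,
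every $Z$-tuple is a $Z'$-tuple with the same indices. The operator
\[
\Phi(Z)(\bv p,\bv i)=\{\con_k(\bv a):\bv a\text{ is a $Z$-tuple for some $k$ and $\bv p$,
with indices }\bv i\}
\]
is therefore monotone, and its value at $\bv p$ depends only on that of $Z$ at $\bv p$.
Put $Z_{<\alpha}=\bigcup_{\beta<\alpha}Z_\beta$ and $Z_\alpha=\Phi(Z_{<\alpha})$. For $n=0$
these are candidates, and the chain reaches a fixed point.

Let $n>0$ and $\kappa=\kappa_{n-1}$. By (I2), the $Z$-tuples for $\bv p$ form a set in
$V_{n-1}$. Two of their codes that have a common upper bound have the same $k$ and, by
induction along $\Delta_k$, the same components. So $\Phi(Z)$ is a candidate. The union of
a chain of fewer than $\kappa$ candidates is a candidate. Hence $Z_\alpha$ is defined for
all $\alpha<\kappa$.

Fix $\bv p$, and let $Z^1$ be the constant candidate $\{\emptyset\}$. By (I3), any
$Z$-tuple becomes a $Z^1$-tuple when its recursive components are replaced by constant
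functions, and the sets of tuples of the $\Theta_j$ do not change. There are fewer than
$\kappa$ tuples over $Z^1$, and by (I2) each of these sets has size less than $\kappa$.
Choose an infinite regular $\nu<\kappa$ above all these sizes. Every $Z_{<\nu}$-tuple for
$\bv p$ is then a $Z_\beta$-tuple for some $\beta<\nu$. So the chain is constant at $\bv p$
from $\nu$ on.

In both cases the union $Z$ of the chain is a candidate and is the least fixed point of
$\Phi$. It gives the value of $D$. The value of $c_k$ is
$\fun{(\bv p,\bv a)\mapsto\con_k(\bv a)}$, which lies in the declared type because
$\Phi(Z)\subseteq Z$.

\emph{The recursor.}
By Lemma~\ref{lem:validity} and Proposition~\ref{prop:sound}, the type of $\rec^v$ now
denotes an iterated product. Fix a tuple $\bv p,\bv C,\bv m$ of parameters, motive and
minor premises. For $\bv x\in Z(\bv p,\bv i)$, define $R(\bv i,\bv x)$ by recursion on the
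least $\alpha$ with $\bv x\in Z_\alpha(\bv p,\bv i)$. Choose $k$ and a $Z_{<\alpha}$-tuple
$\bv a$ with indices $\bv i$ and $\con_k(\bv a)=\bv x$, and put
\begin{equation}\label{eq:rec}
R(\bv i,\bv x)=\bv m_k(\bv a,\bv h),\qquad
\bv h_j=\fun{\,\bv b\mapsto R(\bv u_j(\bv b),\bv a_j(\bv b))\,}.
\end{equation}
By induction, $\bv h_j$ lies in the type of $h_j$ in $M_k$, and so $R(\bv i,\bv x)$ lies in
the type coded by $\bv C(\bv i,\bv x)$. Let the value of $\rec^v$ be the code of
$(\bv p,\bv C,\bv m,\bv i,\bv x)\mapsto R(\bv i,\bv x)$. It lies in the declared type.

If $y_j$ is forced at position $\ell$, then $\bv a_j=\bv i_\ell$ in \eqref{eq:rec}. Indeed,
$\bv i_\ell$ is the value of $y_j$ in the type that the $\ell$-th entry of $\Delta_I$
denotes at $\bv i_1,\dots,\bv i_{\ell-1}$. By Lemma~\ref{lem:common}(1), $B_j$ denotes the
same type, which therefore contains $\bv a_j$. For an unforced field of a subsingleton,
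$\bv a_j=\emptyset$. Thus the choice in \eqref{eq:rec} is unique when $v>0$. When $v=0$ it
is immaterial, since $R$ is constantly $\emptyset$.

\emph{The $\iota$-rules.}
Consider a step from $t=\rec^v\,\bar p\,C\,\bar m\,\bar\imath\,(c'_k\,\bar p'\,\bar w)$ to
$\rhs_k\hat\sigma$, with arbitrary terms as arguments and an arbitrary $\rho$. Let $v=0$.
In the stratified case both sides have mark $0$. In the coherent case the value of the
recursor is $\emptyset=\bot$, and so is $\sem t\rho$.

Let $v>0$ and assume $\sem t\rho\ne\bot$. By Lemma~\ref{lem:common}(5), the arguments of
$\rec^v$ have values $\bv p,\bv C,\bv m,\bv i,\bv x$ that form a tuple, and
$\sem t\rho=R(\bv i,\bv x)$. Let $k_0$ and $\bv a$ be the choices made in \eqref{eq:rec}.
We claim that $k_0=k$ and that $\bv a_j\below\sem{y_j\hat\sigma}\rho$ for all $j$. For a
forced field, $\bv a_j=\bv i_\ell\below\sem{i_\ell}\rho$. For the rest of the claim there
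are two cases.
\begin{itemize}
\item A subsingleton has only one constructor. For an unforced field, $\bv a_j=\emptyset$.
  This is the least element in the coherent case. It equals $\sem{w_j}\rho$ in the
  stratified case, because $\mu(w_j)=0$.
\item Otherwise all instances are data families, and
  $\con_{k_0}(\bv a)\below\sem{c'_k\,\bar p'\,\bar w}\rho$. The right side is then not
  $\bot$. By Lemma~\ref{lem:common}(5) it is $\con_k(\bv a')$ for some $\bv a'$ with
  $\bv a'_j\below\sem{w_j}\rho$. Comparing components gives $k_0=k$ and
  $\bv a_j\below\bv a_j'$.
\end{itemize}
Let $\rho_0$ assign $\bv p,\bv C,\bv m,\bv a$ to the variables of $\Xi_k$. By the claim and
Lemma~\ref{lem:common}(1), $\sem{\rhs_k}\rho_0\below\sem{\rhs_k\hat\sigma}\rho$. By
Lemma~\ref{lem:common}(4), at $\rho_0$ extended by a tuple $\bv b$ of $\Theta_j$, the
recursive call in $\rhs_k$ has the value $R(\bv u_j(\bv b),\bv a_j(\bv b))$. By part (3) of
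that lemma, its abstraction has the value $\bv h_j$. By part (4) again,
\[
\sem t\rho=\bv m_k(\bv a,\bv h)\below\sem{\rhs_k}\rho_0\below\sem{\rhs_k\hat\sigma}\rho .
\qedhere
\]
\end{proof}

\subsection{The consistency theorems}

We now give values to the constants of a well-formed environment, in order. Inductive
declarations are covered by Lemma~\ref{lem:ind}. A defined constant receives the value of
its body in its type. That value exists by Proposition~\ref{prop:sound}, and it makes the
$\delta$-step increasing. The type of an axiom denotes a semantic type by the same
proposition, but this type may be empty.

\begin{definition}[Obligations]
An environment \emph{meets the stratified obligation}, or the \emph{coherent obligation},
if in the corresponding construction each instance of each axiom can in turn be given a
value in the type that its declared type denotes.
\end{definition}

\paragraph{Agreement with the book's model.}
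For an environment of $\K$, the stratified construction gives the model of
\cite[\S2.9.3]{will}. The book reads sorts off bidirectional derivations, which are also
declarative derivations. It calls a typed term a proof if its type lies in $\Prop$, and a
$\Pi$- or $\Sigma$-type propositional if it lies in $\Prop$. By
Proposition~\ref{prop:mark} and Lemma~\ref{lem:unique}, our marks record exactly these
facts, for a typed term and for all its subterms. Wherever one of our clauses gives a
result other than $\bot$, it is the book's clause. Families are the same least fixed
points, and recursors are determined by the same equations. So the two interpretations
agree on typed terms at satisfying assignments, and the hypothesis of
Theorem~\ref{thm:will} implies that of the next theorem.

\begin{theorem}[Consistency with proof irrelevance]\label{thm:pi}
In ZFC with infinitely many inaccessible cardinals, let an environment be well formed in
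$\Kpi$ and meet the stratified obligation. If $\Gamma\vdash t:A$ in $\Kpi$ and $\rho$
satisfies $\Gamma$, then $\sem t\rho\in\sem A\rho$ in the stratified model. In particular,
neither $\Kpi$ nor $\K$ with \textsc{PI-Refl} has a closed proof of $\False$ over this
environment.
\end{theorem}

\begin{proof}
The construction above gives a sound valuation. Apply Proposition~\ref{prop:sound}. In the
flat order, $A$ denotes $X$ only if $\sem A\rho=X$, and $t$ has the value $a$ only if
$\sem t\rho=a$. The product $\False$ has an empty factor, so it denotes $\emptyset$.
Finally, $\Kpi$ derives \textsc{PI-Refl}.
\end{proof}

By Lemmas~\ref{lem:lift} and~\ref{lem:increase}, every reduct of a term typed with
\textsc{PI-Refl} has the same sort and the same value as that term, whether or not the
reduct has its type. This is the kind of model that \cite[\S2.8]{will} asks for.

\begin{theorem}[Consistency of the extensional theory]\label{thm:ext}
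In ZFC with infinitely many inaccessible cardinals, let an environment be well formed in
$\Kext$ and meet the coherent obligation. If $\vdash t:A$ in $\Kext$, then $A$ denotes a
nonempty type in the coherent model. In particular, $\Kext$ has no closed proof of $\False$
over this environment.
\end{theorem}

\begin{proof}
The construction above gives a sound valuation, Proposition~\ref{prop:sound} applies, and
$\False$ denotes $\emptyset$.
\end{proof}

\begin{corollary}[Classical axioms]\label{cor:classical}
Under the same set-theoretic assumption, $\Kext$ is consistent over every well-formed
environment whose axioms are instances, at any levels, of
\begin{align*}
\mathsf{irrel}&:\Pi P{:}\Prop.\ \Pi p,q{:}P.\ \Id P\,p\,q,\\
\mathsf{propext}&:\Pi P,Q{:}\Prop.\ (P\to Q)\to(Q\to P)\to\Id\Prop\,P\,Q,\\
\mathsf{funext}&:\Pi A{:}\Srt n.\ \Pi B{:}A\to\Srt n'.\ \Pi f,g{:}(\Pi x{:}A.\,B\,x).\\
&\qquad(\Pi x{:}A.\,\Id(B\,x)\,(f\,x)\,(g\,x))\to\Id(\Pi x{:}A.\,B\,x)\,f\,g,\\
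\mathsf{choice}&:\Pi A{:}\Srt n.\ ((A\to\False)\to\False)\to A.
\end{align*}
\end{corollary}

\begin{proof}
Identity types express equality of elements of a semantic type. A subset of
$\{\emptyset\}$ has at most one element, and two such subsets are equal if each maps into
the other. Two elements $\fun f,\fun g$ of a product are equal if $f$ and $g$ agree
pointwise. So the first three types denote $\{\emptyset\}$. The premise of
$\mathsf{choice}$ denotes $\{\emptyset\}$ exactly when $A$ denotes a nonempty type. A choice
function on the nonempty types coded in $\mathcal U_n$ therefore gives it a value.
\end{proof}

At level $0$ the axiom $\mathsf{choice}$ is double-negation elimination, so the corollary
covers excluded middle.

\section{Limits of the stratified obligation}\label{sec:limit}

Miquel and Werner \cite{miquel-werner} observe that a model which separates proofs from
data does not easily admit the inclusion of $\Prop$ in a data universe. The next theorem
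shows that, for the stratified obligation, no other method of proof could do better.
Consider the axiom
\[
\mathsf{dom}:\Pi X,Y,Z{:}\Set.\ Z\to\Id\Set\,(X\to Z)\,(Y\to Z)\to\Id\Set\,X\,Y .
\]

\begin{theorem}[The obligation must change]\label{thm:limit}
The environment consisting of $\mathsf{propext}$ and $\mathsf{dom}$ is well formed in $\K$
and meets the stratified obligation. Over it, $\False$ has a closed proof in $\K$ with
\textsc{S-Prop}, and also in $\K$ with \textsc{Reflect}.
\end{theorem}

\begin{proof}
Both declared types are propositions of $\K$. The axiom $\mathsf{propext}$ holds in the
stratified model as in Corollary~\ref{cor:classical}. In $\mathsf{dom}$ the two function
types are sets of graphs. If $Z$ is nonempty and these sets are equal, they share a graph,
whose domain is both $X$ and $Y$. So $\mathsf{dom}$ holds as well.

Put $\True=\False\to\False$. Either added rule gives $\vdash\True:\Set$. For
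\textsc{S-Prop} this is immediate. For \textsc{Reflect}, a hypothesis $h:\False$ proves
$\Id(\Srt2)\,\Prop\,\Set$. Hence $h{:}\False\vdash\False:\Set$, and \textsc{Form} applies.

Let $X=\Prop$ and $Y=\Sigma h{:}\False.\,\Prop$, both in $\Set$. Put $P=X\to\True$ and
$Q=Y\to\True$. These are provable propositions. Since $\True:\Set$, they also have type
$\Set$. By $\mathsf{propext}$ we obtain $\Id\Prop\,P\,Q$. Eliminating this equation with
the motive $\lambda S{:}\Prop.\,\lambda\_.\ \Id\Set\,(P\to\Prop)\,(S\to\Prop)$ gives
\[
\Id\Set\,(P\to\Prop)\,(Q\to\Prop).
\]
Now $\mathsf{dom}$ at $P,Q,\Prop$ gives $\Id\Set\,P\,Q$, and $\mathsf{dom}$ at
$X,Y,\True$ gives $\Id\Set\,X\,Y$. Transport the element $\True$ of $X$ along this
equation. The first projection of the result proves $\False$.
\end{proof}

\section{Scope}

Table~\ref{tab:compare} compares the two consistency theorems with
Theorem~\ref{thm:will}. All three assume the same large cardinals and cover the same
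schema of inductive families.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
& $\K$ (Theorem~\ref{thm:will}) & $\Kpi$ (Theorem~\ref{thm:pi})
& $\Kext$ (Theorem~\ref{thm:ext})\\
\midrule
Proof irrelevance & axiom & typing rule & typing rule\\
\textsc{PI-Refl} & no & yes & yes\\
Equality reflection & no & no & yes\\
Domains of abstractions & compared & compared & absent\\
$\eta$-reduction & none & none & $\Pi$ and $\Sigma$\\
$\Prop\le\Set$ & no & no & yes\\
Structural subtyping & codomain of $\Pi$ & codomain of $\Pi$
  & both parts of $\Pi$ and $\Sigma$\\
Obligation on axioms & stratified & stratified & coherent\\
\bottomrule
\end{tabular}
\caption{The three calculi and the hypotheses under which they are consistent.}
\label{tab:compare}
\end{table}

The theorems concern the logical core of the kernel. They do not verify the code of the
checker, and they do not cover the knowledge-graph types of \cite[Chapter~5]{will}. The
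proofs have not been mechanized. Domain-free abstractions, $\eta$-reduction and the two
additional structural subtyping rules are proved consistent here under the coherent
obligation only. Whether they can be added to $\Kpi$ under the stratified obligation is not
decided by Theorem~\ref{thm:limit}.

\begin{thebibliography}{99}\small

\bibitem{aczel}
P.~Aczel. On relating type theories and set theories. In \emph{TYPES '98}, LNCS 1657,
Springer, 1999.

\bibitem{blanqui-vaishnav}
F.~Blanqui and R.~Vaishnav. Encoding Lean's type theory in Dedukti. arXiv:2609.24604, 2026.

\bibitem{carneiro}
M.~Carneiro. \emph{The Type Theory of Lean}. Master's thesis, Carnegie Mellon University,
2019.

\bibitem{inversion}
M.~Carneiro, T.~Coquand, A.~Frabetti Mathieu, M.~Lennon-Bertrand, P.-A.~Melli\`es and
S.~Weirich. Definitional inversion, without normalisation. arXiv:2607.13662, 2026.

\bibitem{dybjer}
P.~Dybjer. Inductive sets and families in Martin-L\"of's type theory and their
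set-theoretic semantics. In \emph{Logical Frameworks}, Cambridge University Press, 1991.

\bibitem{gilbert}
G.~Gilbert, J.~Cockx, M.~Sozeau and N.~Tabareau. Definitional proof-irrelevance without K.
\emph{Proc.\ ACM Program.\ Lang.} 3(POPL), 2019.

\bibitem{howe}
D.~J.~Howe. Semantic foundations for embedding HOL in Nuprl. In \emph{Algebraic Methodology
and Software Technology}, LNCS 1101, pages 85--101, Springer, 1996.

\bibitem{klop}
J.~W.~Klop. \emph{Combinatory Reduction Systems}. Mathematical Centre Tracts 127,
Amsterdam, 1980.

\bibitem{lee-werner}
G.~Lee and B.~Werner. Proof-irrelevant model of CC with predicative induction and
judgmental equality. \emph{Logical Methods in Computer Science} 7(4), 2011.

\bibitem{miquel}
A.~Miquel. A model for impredicative type systems, universes, intersection types and
subtyping. In \emph{LICS 2000}.

\bibitem{miquel-werner}
A.~Miquel and B.~Werner. The not so simple proof-irrelevant model of CC. In
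\emph{TYPES 2002}, LNCS 2646, Springer, 2003.

\bibitem{timany-sozeau}
A.~Timany and M.~Sozeau. Consistency of the predicative calculus of cumulative inductive
constructions (pCuIC). arXiv:1710.03912, 2017.

\bibitem{werner}
B.~Werner. On the strength of proof-irrelevant type theories. \emph{Logical Methods in
Computer Science} 4(3), 2008.

\bibitem{will}
H.-M.~Will. \emph{Typed Knowledge over Constructive Institutions. Eigenius, Volume~I:
Theory}. Draft, arXiv, November 2026. doi:10.5281/zenodo.23884679.

\end{thebibliography}
\end{document}
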